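# Every Non-Degenerate Mixture of Rankings Can Be Learned from One Comparison per User

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixtures of $k$ ranking models over $n$ items when each user answers a single pairwise comparison. In the worst case, even two Mallows models cannot be identified from such data. We give explicit deterministic non-degeneracy conditions on the central rankings under which they can all be recovered in time polynomial in both $n$ and $k$. Recovery is approximate under arbitrary local noise, and exact for Mallows noise under an additional connectivity condition. The weights need not be generic. The conditions hold for *arbitrary* central rankings after a random perturbation that moves each item by $\mathrm{poly}(k,\log n)$ places on average. The main tool is a linear program that finds the neighbors of an item in all $k$ rankings at once.

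## 1 Introduction

A population with several kinds of taste is commonly described by a mixture of ranking models. A user belongs to group $i$ with probability $w_i$, and her preferences are a noisy copy of that group's *central ranking*, or *center*, $\pi_i$. In the Mallows model [7], a ranking at Kendall-Tau distance $d$ from $\pi_i$ has probability proportional to $\phi_i^d$. Awasthi, Blum, Sheffet and Vijayaraghavan [1] gave the first polynomial time algorithm for two Mallows components, and Liu and Moitra [6] handled any constant number.

These algorithms read several preferences from each user. Often, however, all that is available is the fraction of users who prefer $a$ to $b$, for each pair $a,b$. Awasthi et al. asked whether this suffices and showed that it does not: if a ranking and its reverse are mixed equally, every comparison is a fair coin. For worst-case noiseless mixtures, Mao and Wu [8] showed that $\lfloor\log_2k\rfloor+1$ comparisons from the same user are necessary and sufficient. Awasthi et al. also asked whether $k$ components can be learned in time $\mathrm{poly}(k,n)$, under non-degeneracy assumptions or in a smoothed analysis [2, 10].

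We give such an algorithm using only pairwise data. The hard instances for pairwise data turn out to be destroyed by a perturbation that is polylogarithmic in $n$.

**Informal Theorem.** *Suppose that short stretches of different centers have little overlap, and that positional scores of different centers are robustly linearly independent. Then one comparison per user suffices to recover every center approximately, in time polynomial in $n$ and $k$.*

*Moreover, start from any $k$ rankings, add Cauchy noise of scale $L=\mathrm{poly}(k,\log n)\le n$ to each position, and sort again. Every Mallows mixture on the resulting centers, with weights at least $1/\mathrm{poly}(k)$ and dispersions bounded away from $0$ and $1$, can be learned in polynomial time from one comparison per user. The centers are recovered exactly.*

The weights may all be equal, and so may the dispersions. The starting rankings may be identical, or reverses of one another.

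**Earlier work on pairwise data.** The closest result we know is due to Farias, Jagabathula and Shah [5]. They recover $k=o(\log n)$ uniformly random, noiseless rankings with generic weights from exact pairwise marginals. Our result allows $k=n^{\Omega(1)}$, noise, equal weights and adversarial structure. Zhang, Zhang, Loh and Liang [11] prove generic identifiability for two Bradley–Terry components. The algorithm of Oh and Shah [9] needs several comparisons from each user. With full rankings, well-separated centers can be found by clustering the users [3], but this cannot be done when each user reveals one bit.

**Intuition and a First Attempt.** The data form one antisymmetric matrix $A\approx\sum_iw_iS_i$, where $S_i$ is the $\pm1$ comparison matrix of $\pi_i$. There is no third moment to decompose. One might try to separate the leading eigenvectors of the $S_i$. For adversarial centers these can be almost parallel, and their contributions can cancel, even after our perturbation. What distinguishes the centers is their behavior over short distances.

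**Overview of Techniques.** Multiplication by $S_i$ is integration along $\pi_i$. For a single ranking, the equation $A(e_b-z)=\lambda z+\text{const}$ is therefore a first-order difference equation. Its solution $z$ is a geometric distribution on the items just before $b$.

For a mixture, we show that the *sum* of the $k$ geometric distributions nearly solves the same equation, after a correction that is spread thinly over many items. The correction comes from non-degeneracy by convex duality. Antisymmetry forces any two approximate solutions of bounded $\ell_1$ norm to be close. Hence a linear program returns the union of the $k$ neighborhoods of $b$, for every item $b$.

Intersecting two such unions isolates a short stretch of one center. We walk from stretch to stretch without accumulating error. For Mallows noise, we then subtract the other components and read off exact distances from the noise itself.

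**Lower bounds.** Small overlap alone is not enough for the first statement. Arrange the items in two square arrays. Let $\alpha,\beta$ list the two arrays by rows, and let $\alpha',\beta'$ list them by columns. The equal noiseless mixtures on the concatenations $\{\alpha\beta,\alpha'\beta'\}$ and $\{\alpha\beta',\alpha'\beta\}$ have the same pairwise marginals, although short stretches barely overlap within either mixture.

A bound on $k$ in terms of $n$ is also necessary. The win counts of $N$ users take at most $(N+1)^{n^2}$ values. So they determine $k$ uniformly random centers with probability at most $(N+1)^{n^2}k!/(n!)^k$. For polynomial $N$, this is negligible when $k$ is a large multiple of $n$.

**Organization.** Section 2 gives the definitions, and Section 3 states the algorithm and theorems. Sections 4–6 analyze the three steps of the algorithm. Section 7 treats perturbed rankings, and Section 8 completes the proof. We have not optimized any exponent.

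## 2 Notations and Properties of the Mallows Model

Let $U$ be a set of $n$ items. A ranking is a bijection $\pi:U\to[n]$. The centers are $\pi_1,\dots,\pi_k$, where $k\ge2$, and
$$S_i(a,b)=\operatorname{sign}(\pi_i(b)-\pi_i(a)).$$
The *cyclic distance* between two positions is their distance in $\mathbb Z/n$. An *arc* of $\pi_i$ is a set of items in cyclically consecutive positions. We write $e_b$ for the indicator vector of $b$, and $\mu_B$ for the uniform probability vector on $B\subseteq U$. All constants hidden by $O(\cdot)$ are absolute.

**Pairwise access.** Each user is drawn independently and asked about one pair. The *margin matrix* is $A(a,b)=\Pr[a\succ b]-\Pr[b\succ a]$. Ask $O(\tau^{-2}\log n)$ users about each pair. By Hoeffding's inequality, the empirical margin matrix $\widehat A$ is entrywise within $\tau$ of $A$ with probability $1-n^{-3}$. It is antisymmetric, with entries in $[-1,1]$.

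**Mallows margins.** Put $\beta=\ln(1/\phi)$. If $b$ is $d\ge1$ places after $a$ in the center of a Mallows model, the margin of $a$ over $b$ is
$$g_\phi(d)=1-2\big(\omega(d)-\omega(d+1)\big),\qquad \omega(x)=\frac{x}{e^{\beta x}-1}.$$
This formula is due to Mallows [7]; see also [8, Section 1.3]. Extend $g_\phi$ to an odd function. A Mallows mixture then has $A=\sum_iw_iG_i$, where $G_i(a,b)=g_{\phi_i}(\pi_i(b)-\pi_i(a))$.

**Lemma 2.1.** *Let $r\ge1/(1-\phi)$ and $d\ge1$. Then:*

1. $\sum_{d'\ge d}(1-g_\phi(d'))\le2re^{-d/(2r)}$.
2. $g_\phi(1)=\frac{1-\phi}{1+\phi}$ *and* $g_\phi(d+1)-g_\phi(d)\ge\phi^{5d}/(3r)$.
3. $|\partial g_\phi(d)/\partial\beta|\le2/\beta^2$.

*Proof.* Note that $\beta\ge1/r$, and write $y=\beta x/2$. The sum in (1) telescopes to $2\omega(d)$, and $\omega(x)=\beta^{-1}e^{-y}y/\sinh y\le\beta^{-1}e^{-y}$.

The value of $g_\phi(1)$ follows by substitution. The difference in (2) equals $2\omega''(x)$ for some $x\in(d,d+2)$, and
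$$\omega''(x)=\beta\,\frac{y\cosh y-\sinh y}{2\sinh^3y}\ge\beta\,\frac{y^3/3}{2y^3e^{3y}}=\frac\beta6\,\phi^{3x/2}.$$
Finally, (3) follows from $\partial\omega/\partial\beta=-\beta^{-2}(y/\sinh y)^2\in[-\beta^{-2},0]$. ∎

**Norms.** For $f,v\in\mathbb R^U$, let $\operatorname{var}_i(f)$ be the sum of $|f(a)-f(b)|$ over the $n-1$ consecutive pairs of $\pi_i$, and let
$$\|v\|_{(i)}=\max_{p\le n}\Big|\sum_{a:\pi_i(a)\le p}v(a)\Big|.$$
If $v$ sums to zero, summation by parts gives
$$|\langle v,f\rangle|\le\|v\|_{(i)}\operatorname{var}_i(f),\qquad\|S_iv\|_\infty\le2\|v\|_{(i)}.\tag{1}$$
For every $f$, the first bound is attained by some zero-sum $v$ with $\|v\|_{(i)}=1$.

**Non-degeneracy.** Fix an integer $Q$ larger than a suitable absolute constant. Put $\gamma=Q^{-40}$, and fix an integer $\Lambda$ with $Q^{40}\le\Lambda\le n$. Cut each center into consecutive *blocks* of $\Lambda$ items, adding any remainder to the last block.

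Let $\operatorname{top}(F)$ be the average of the $\Lambda$ largest values of $|F|$. Equivalently,
$$\operatorname{top}(F)=\max\{\langle u,F\rangle:\ \|u\|_1\le1,\ \|u\|_\infty\le1/\Lambda\}.\tag{2}$$

**Definition 2.2.** The centers are *$(Q,\Lambda)$-non-degenerate* if the following hold.

* **(N1) Small overlap.** Two blocks of different centers share at most $\gamma\Lambda$ items.
* **(N2) Independence.** For all $f_1,\dots,f_k\in\mathbb R^U$, all $i$, and all blocks $B,B'$ of $\pi_i$,
$$\langle\mu_B-\mu_{B'},f_i\rangle\le Q\Big(\operatorname{top}(f_1+\dots+f_k)+\gamma\sum_j\operatorname{var}_j(f_j)\Big).$$

Think of $f_j$ as scoring the items by their position in $\pi_j$. Condition (N2) says that scores of moderate variation can cancel only if each is nearly constant from block to block. It plays the role of the singular value condition on representative vectors in [1]. A ranking and its reverse violate it, because their Borda scores add up to a constant.

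By (N1), a block of $\pi_1$ meets at least $1/\gamma$ blocks of $\pi_2$, so $n\ge\Lambda/\gamma\ge Q^{80}$. An arc of at most $\Lambda$ items meets at most two blocks. Therefore
$$\text{two arcs of different centers, each of at most }\Lambda\text{ items, share at most }4\gamma\Lambda\text{ items.}\tag{3}$$

**Example 2.3.** Suppose that $n\ge10Q^{80}$ and the centers are pairwise quasirandom (cf. [4]), in the sense that intervals $I,I'$ of different centers satisfy $\big||I\cap I'|-|I||I'|/n\big|\le\gamma^2n/20$. Take $\Lambda=\lfloor\gamma n/8\rfloor$. Then (N1) is immediate. The vector $u=\mu_B-\mu_{B'}$ has $\|u\|_{(j)}\le\gamma$ for $j\ne i$. Pairing $u$ with $\sum_jf_j$ and using (1) and (2) gives (N2).

Exact recovery involves one more parameter.

**Definition 2.4.** A pair of items is *private to $\pi_i$* if its cyclic distance is at least $\Lambda$ in every other center. The centers are *$m$-connected* if, for each $i$, the private pairs at most $m$ places apart in $\pi_i$ form a connected graph on $U$, and at least one of these pairs is consecutive in $\pi_i$.

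## 3 Algorithm Overview

We use the scales
$$\lambda=\Lambda/Q^{20},\qquad D=Q^2\lambda,\qquad\Delta=\lambda/Q,\qquad h=\lfloor\lambda/20\rfloor.$$
We also use an artificial item $\star$, placed at position $n+1$ of every center, and set $e_\star=0$. Artificial items are used for a different purpose in [1].

---

**Algorithm 1.** Input: $\widehat A$, $Q$, $\Lambda$.

1. **Find-Neighbors.** For each $b\in U\cup\{\star\}$, find $z\in\mathbb R^U$ and $\alpha\in\mathbb R$ with
$$\sum_az(a)=1,\qquad\|z\|_1\le2Q^3,\qquad\|\widehat A(e_b-z)-\lambda z-\alpha\mathbf 1\|_\infty\le Q^{-16}.\tag{4}$$
Set $N(b)=\{a:\lambda z(a)\ge1/Q\}$.

2. **Trace.** A set $J=N(b)\cap N(b')$, with $b,b'\in U$, is a *tile* if $h\le|J|\le2h$ and at least $h$ items $c\in U$ have $|J\setminus N(c)|\le5\Delta$. Say that $c$ *sees* $J$ if $|N(c)\cap J|\ge0.9|J|$. A tile $J'$ *follows* $J$ if at least $0.9|J'|$ of its items see $J$.

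   (a) From each tile $J_0$ seen by $\star$, build tiles $J_1,\dots,J_{2n}$, each following the previous one.

   (b) For each such sequence, sort the items $c$ by the first $t$ with $|N(c)\cap J_t|\ge h/4$, breaking ties arbitrarily.

   (c) Call two resulting rankings equivalent if the two positions of every item are within cyclic distance $2D$. Keep one ranking from each class.

3. **Recover-Exact** (for Mallows mixtures). Find the weights, dispersions and exact centers as in Section 6.

---

The first guarantee makes no distributional assumption on the centers or on the noise.

**Theorem 3.1.** *Let the centers be $(Q,\Lambda)$-non-degenerate, with $w_i\ge1/Q$ and $\sum_iw_i\le1$. Let $\widehat A$ be antisymmetric with entries in $[-1,1]$, and suppose that*
$$\widehat A=\sum_iw_iS_i+E+E',$$
*where every row and column of $E$ has $\ell_1$ norm at most $\gamma\Lambda$, and every entry of $E'$ has absolute value at most $Q^{-20}$. Then steps 1 and 2 run in polynomial time and output exactly $k$ rankings $\sigma_1,\dots,\sigma_k$. After relabeling, $\sigma_i(a)$ is within cyclic distance $D$ of $\pi_i(a)$ for all $i$ and $a$.*

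In particular, $\sigma_i$ is within Kendall-Tau distance $O(nD)$ of $\pi_i$. The term $E$ covers any noise under which each item is inverted with at most $\gamma\Lambda/2$ others in expectation. The term $E'$ covers the sampling error from $O(Q^{40}n^2\log n)$ users, together with a $Q^{-20}/2$ fraction of arbitrary users.

**Theorem 3.2.** *Consider a Mallows mixture whose centers are $(Q,\Lambda)$-non-degenerate and $m$-connected, with $w_i\ge1/Q$ and $4/(1-\phi_i)\le\gamma\Lambda$. Let $0<\epsilon<1$, and let $T$ satisfy $n\phi_{\min}^{-m}/\epsilon\le T\le e^Q$. Given $Q,\Lambda,m,T$ and one comparison from each of $\mathrm{poly}(T)$ users, Algorithm 1 runs in time $\mathrm{poly}(T)$. With probability at least $1-n^{-3}$, it returns every $\pi_i$ exactly and every $w_i,\phi_i$ to within $\epsilon$.*

**The smoothed model.** Let $\pi_1^0,\dots,\pi_k^0$ be arbitrary rankings and $L\le n$ a positive integer. Let $q$ be a positive density on $\mathbb R$ whose logarithm is $1$-Lipschitz, such as the standard Cauchy, Laplace or logistic density. The center $\pi_i$ sorts the items by
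$$x_i(a)=\pi_i^0(a)+L\xi_{i,a},$$
where the $\xi_{i,a}$ are independent with density $q$. Put $K=\ln n$ for Cauchy noise and $K=n/L$ otherwise.

Cauchy noise inverts a pair at distance $d$ with probability at most $L/d$. So each item moves $O(L\log n)$ places in expectation.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Suppose that $Q\ge k$, $Q\ge C\max(K,\ln n)$, $\Lambda\ge Q^{80}$ and $L\ge Q^{41}\Lambda$. Then with probability at least $1-n^{-3}$, the perturbed centers are $(Q,\Lambda)$-non-degenerate and $m$-connected for $m=1+\lceil6\ln n/\ln Q\rceil$.*

**Corollary 3.4.** *Let $Q\ge\max\{k,\,CK,\,C\ln(n/\epsilon)\}$ and $r\ge2$ be integers with $rQ^{121}\le L\le n$. Consider any Mallows mixture on the perturbed centers with $w_i\ge1/Q$ and $1/Q\le\phi_i\le1-1/r$. Using one comparison from each of $\mathrm{poly}(n/\epsilon)$ users, and time $\mathrm{poly}(n/\epsilon)$, Algorithm 1 returns the centers exactly and the other parameters to within $\epsilon$, with probability at least $1-2n^{-3}$.*

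The degrees of these polynomials do not depend on $k$. The weights and dispersions may be chosen after the perturbation is revealed.

Sections 4 and 5 assume the hypotheses of Theorem 3.1, which imply $k\le Q$.

## 4 Retrieving the Neighborhoods

For $a\in U$ and $b\in U\cup\{\star\}$, let $d_i(a,b)\in[n]$ be congruent to $\pi_i(b)-\pi_i(a)$ modulo $n$. Put
$$\theta_i=\frac{\lambda-w_i}{\lambda+w_i},\qquad\ell_i=\max\{d\in\mathbb Z:2w_i\theta_i^d\ge1/Q\},\qquad I_i(b)=\{a:d_i(a,b)\le\ell_i\}.$$
Thus $I_i(b)$ is the arc of $\ell_i$ items just before $b$ in $\pi_i$. Since $2w_i/\lambda\le\ln(1/\theta_i)\le2.1w_i/\lambda$, we have
$$0.3\lambda\le\ell_i\le Q\lambda,\qquad\theta_i^D\le e^{-2Q}.\tag{5}$$

**Lemma 4.1 (Neighborhoods).** *For every $b\in U\cup\{\star\}$, the program (4) is feasible. For every solution, $N(b)$ differs from $\bigcup_iI_i(b)$ in at most $\Delta$ items.*

Fix $b$ for the rest of this section. We first solve the equation for a single ranking.

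**Lemma 4.2.** *For each $i$ there is a probability vector $\psi_i$ such that $w_iS_i(e_b-\psi_i)-\lambda\psi_i$ is a constant vector. It satisfies $\lambda\|\psi_i\|_\infty\le3w_i$ and*
$$\lambda\psi_i(a)=2w_i\theta_i^{d_i(a,b)}\big(1+O(Q^{-20})\big)\qquad(a\ne b).$$
*All but $e^{-Q}$ of its mass lies on an arc of $\pi_i$ of at most $D+1$ items.*

*Proof.* Drop the index $i$ and identify items with their positions. Every $v$ satisfies $(Sv)(p+1)-(Sv)(p)=-v(p)-v(p+1)$. So the vector in question is constant if and only if
$$\psi(p)-\theta\psi(p+1)=\tfrac{1-\theta}2\big(e_b(p)+e_b(p+1)\big)\qquad(1\le p<n).$$
Consider the probability vector
$$\chi_s(p)=\frac{(1-\theta)\,\theta^{(s-p)\bmod n}}{1-\theta^n},$$
with the exponent taken in $\{0,\dots,n-1\}$. It satisfies $\chi_s(p)-\theta\chi_s(p+1)=(1-\theta)\mathbf 1[p\equiv s]$. Take $\psi=(\chi_b+\chi_{b-1})/2$ if $b\in U$, and $\psi=\chi_n$ if $b=\star$. The estimates follow from $1-\theta=2w/(\lambda+w)$, $\lambda\ge Q^{20}$ and (5). ∎

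The vector $\psi_i$ also interacts with the other centers. The next lemma lets us correct these interactions one center at a time.

**Lemma 4.3.** *For any blocks $B,B'$ of $\pi_j$, there is a zero-sum vector $u$ with $\|u\|_1\le Q$, $\|u\|_\infty\le Q/\Lambda$, and*
$$\|u-(\mu_B-\mu_{B'})\|_{(j)}\le Q\gamma,\qquad\|u\|_{(l)}\le Q\gamma\quad(l\ne j).$$

*Proof.* Consider the tuples $(u+v_1,\dots,u+v_k)$ with $\|u\|_1\le Q$, $\|u\|_\infty\le Q/\Lambda$, and each $v_l$ zero-sum with $\|v_l\|_{(l)}\le Q\gamma$. They form a compact convex set. By (1) and (2), its support function at $(f_1,\dots,f_k)$ is the right side of (N2). By the separation theorem, the set contains the tuple with $\mu_B-\mu_{B'}$ in place $j$ and zero elsewhere. The corresponding $u$ has the stated properties. ∎

**Lemma 4.4.** *The program (4) has a solution $z^\circ$ with $\big\|\lambda z^\circ-\lambda\sum_i\psi_i-Ee_b\big\|_\infty\le Q^{-16}$.*

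*Proof.* Let $i\ne j$. By Lemma 4.2 and (N1), the mass of $\psi_i$ on any block of $\pi_j$ is at most
$$2\gamma\Lambda\cdot3w_i/\lambda+e^{-Q}\le7w_iQ^{-20}.$$
Averaging $\psi_i$ within each block of $\pi_j$ therefore changes it by at most this much in $\|\cdot\|_{(j)}$. The averaged vector minus $\mu_U$ is a convex combination of differences $\mu_B-\mu_{B'}$. Let $u_{ij}$ be the same combination of the vectors from Lemma 4.3, and put
$$y=\sum_i\psi_i-(k-1)\mu_U-\sum_{(i,j):\,i\ne j}u_{ij}.$$
Then $y$ sums to $1$, and
$$\|y\|_1\le Q^3+2Q,\qquad\lambda\Big\|y-\sum_i\psi_i\Big\|_\infty\le2Q^{-17},\qquad\lambda\|y\|_\infty\le4.$$

For fixed $j$, the zero-sum vector $y-\psi_j$ equals $\sum_{i\ne j}(\psi_i-\mu_U-u_{ij})$ minus the vectors $u_{il}$ with $l\ne j$. Hence
$$\|y-\psi_j\|_{(j)}\le7Q^{-20}+k^2Q\gamma\le8Q^{-20}.$$
Write $S=\sum_jw_jS_j$. By (1) and Lemma 4.2, $S(e_b-y)-\lambda y$ is entrywise within $O(Q^{-17})$ of a constant vector.

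It remains to absorb the noise. Let $v$ be $Ee_b/\lambda$ with its mean subtracted, so that $\|v\|_1\le2Q^{-20}$. Put $z^\circ=y+v$. Then
$$\widehat A(e_b-z^\circ)-\lambda z^\circ=\big[S(e_b-y)-\lambda y\big]+\big[Ee_b-\lambda v\big]-Ey+E'(e_b-y)-\widehat Av.$$
The second bracket is constant. The last three terms have $\ell_\infty$ norms at most $4Q^{-20}$, $2Q^{-17}$ and $2Q^{-20}$. So $z^\circ$ is feasible. The stated estimate holds because the mean of $Ee_b$ has absolute value at most $\gamma\Lambda/n\le\gamma^2$. ∎

*Proof of Lemma 4.1.* Let $z$ be any solution of (4), and put $x=z-z^\circ$. The vector $x$ sums to zero, and $\widehat Ax+\lambda x$ is entrywise within $2Q^{-16}$ of a constant. Antisymmetry gives $\langle x,\widehat Ax\rangle=0$. As in the standard uniqueness proof for strongly monotone equations,
$$\lambda\|x\|_2^2=\langle x,\widehat Ax+\lambda x\rangle\le2Q^{-16}\|x\|_1\le8Q^{-13}.$$

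Discard $b$ itself and the following items $a$.

* Those with $\lambda|x(a)|>Q^{-5}$. There are at most $8\lambda Q^{-3}$.
* Those with $|(Ee_b)(a)|>Q^{-5}$. There are at most $\lambda Q^{-15}$.
* Those with $d_i(a,b)\le D$ for two indices $i$. By (3), there are at most $4\lambda Q^{-18}$.
* Those with $|2w_i\theta_i^{d_i(a,b)}-1/Q|\le3Q^{-5}$ for some $i$. Since $\ln(1/\theta_i)\ge2/(Q\lambda)$, there are at most $k(1+4\lambda Q^{-3})\le5\lambda Q^{-2}$.

Fewer than $\Delta$ items are discarded. For any other item $a$, Lemmas 4.2 and 4.4 and (5) give
$$\Big|\lambda z(a)-\max_i2w_i\theta_i^{d_i(a,b)}\Big|\le3Q^{-5}.$$
Thus $a\in N(b)$ if and only if the maximum is at least $1/Q$, that is, if and only if $a\in\bigcup_iI_i(b)$. ∎

## 5 Tracing the Central Rankings

We have $6h\le\ell_i$ and $\Delta\le h/1000$. By (3), arcs of different centers with at most $\Lambda$ items share at most $\Delta/(10k^2)$ items. Together with Lemma 4.1, this shows that for any two or three items $b_s$,
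$$\bigcap_sN(b_s)\quad\text{differs from}\quad\bigcup_i\bigcap_sI_i(b_s)\quad\text{in at most }4\Delta\text{ items.}\tag{6}$$

**Lemma 5.1 (Tiles).**

1. *Every tile differs in at most $11\Delta$ items from an arc of some center.*
2. *Every arc of $2h$ items contains an arc that differs from some tile in at most $4\Delta$ items.*

*Proof.* (1) Let $J=N(b)\cap N(b')$ be a tile. The items $c$ for which $I_i(c)$ meets $I_i(b)$ form an arc of $\pi_i$ with at most $2\ell_i$ items. So at most $\Delta<h$ items have this property for two indices. We can therefore choose $c$ and $i$ such that $|J\setminus N(c)|\le5\Delta$ and $I_j(c)\cap I_j(b)=\emptyset$ for all $j\ne i$.

Put $J^\circ=I_i(b)\cap I_i(b')$. By (6), all but $4\Delta$ items of $J\cap N(c)$ lie in $J^\circ$. Hence $|J\setminus J^\circ|\le9\Delta$. Lemma 4.1 gives $|J^\circ\setminus J|\le2\Delta$.

(2) Let the arc belong to $\pi_i$, and let $b$ be the item just after it. Consider the items $b'$ shortly after $b$ for which $J^\circ=I_i(b)\cap I_i(b')$ has between $1.2h$ and $1.8h$ items. Each such $J^\circ$ is a final segment of the given arc. These items $b'$ form an arc of at least $h/2$ items, and at most $\Delta$ of them have $I_j(b')\cap I_j(b)\ne\emptyset$ for some $j\ne i$. Choose any other $b'$.

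By (6), $J=N(b)\cap N(b')$ differs from $J^\circ$ in at most $4\Delta$ items. Each of the $\ell_i-|J^\circ|+1\ge h$ items $c$ with $I_i(c)\supseteq J^\circ$ has $|J\setminus N(c)|\le5\Delta$. So $J$ is a tile. ∎

For each tile $J$, fix an arc $J^\circ$ as in part (1) and a middle item of $J^\circ$, called the *midpoint* of $J$. By (3), the center to which $J^\circ$ belongs is determined by $J$. We call its index the *type* of $J$. For a tile of type $i$ and any $c\in U\cup\{\star\}$,
$$\big|\,|N(c)\cap J|-|I_i(c)\cap J^\circ|\,\big|\le13\Delta.\tag{7}$$
If $I_i(c)\supseteq J^\circ$, it follows that $c$ sees $J$. This holds for any admissible choice of $J^\circ$. Conversely, if $c$ sees $J$, then $I_i(c)$ contains at least $0.8|J^\circ|$ items of $J^\circ$, and hence contains the midpoint.

**Lemma 5.2 (Progress).** *Let $J$ have type $i$. Some tile follows $J$. Every tile that follows $J$ has type $i$, and its midpoint is between $1$ and $\ell_i$ places after that of $J$, cyclically.*

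*Proof.* Each of the $2h$ items $c$ just after $J^\circ$ has $I_i(c)\supseteq J^\circ$, and so sees $J$. Lemma 5.1(2), applied to this arc, gives a tile that follows $J$.

Now let $J'$ follow $J$. All items that see $J$ lie in the arc $R$ of $\ell_i$ items after its midpoint. So $R$ contains at least $0.8$ of the items of $(J')^\circ$. By (3), $J'$ has type $i$, and then its midpoint lies in $R$. ∎

*Proof of Theorem 3.1.* Apply Lemma 5.1(2) to the last $2h$ items of each center. This shows that $\star$ sees a tile of every type.

Consider a walk from any tile $J_0$ of type $i$ seen by $\star$, and write $\ell=\ell_i$. By Lemma 5.2, the positions of the midpoints lift to integers with
$$-\ell<p_0\le0,\qquad1\le p_{t+1}-p_t\le\ell.$$
For each item $c$, some $p_t$ lies in $[\pi_i(c)-\ell,\pi_i(c)-1]$. For this $t$, the arc $I_i(c)$ contains at least $|J_t^\circ|/2-1$ items of $J_t^\circ$. So $|N(c)\cap J_t|\ge h/4$ by (7).

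Let $p(c)$ be the value of $p_t$ at the first $t$ with $|N(c)\cap J_t|\ge h/4$. Then $-\ell<p(c)<\pi_i(c)$. By (7), $I_i(c)$ meets $J_t^\circ$ at that time. Hence $p(c)$ is within $2\ell$ of a number $\tilde\pi(c)\in\{\pi_i(c),\pi_i(c)-n\}$.

The numbers $\tilde\pi(c)$ are $n$ distinct integers in $(-3\ell,n]$. So the rank of each among them is within $3\ell$ of its value. Sorting by $p$ instead of $\tilde\pi$ changes each rank by at most $4\ell$. Thus every item is placed within cyclic distance $7\ell\le D$ of its position in $\pi_i$.

Outputs of the same type are therefore equivalent. If outputs of types $i\ne j$ were equivalent, the first $\lceil D\rceil$ items of $\pi_i$ would lie in an arc of $\pi_j$ with at most $10D$ items, contradicting (3). So there are exactly $k$ classes. The algorithm solves $n+1$ linear programs and handles at most $n^2$ tiles, so it runs in polynomial time. ∎

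## 6 Recovering the Complete Rankings

We now prove Theorem 3.2. Put $r=\gamma\Lambda/4$, and estimate $A$ to accuracy $\tau=T^{-12}$. By Lemma 2.1(1), the rows and columns of $E=\sum_iw_i(G_i-S_i)$ have $\ell_1$ norm at most $4r$. So Theorem 3.1 applies and gives $\sigma_1,\dots,\sigma_k$.

We record two consequences of $T\le e^Q$. First, $e^{m/r}\le\phi_{\min}^{-m}\le e^Q$, so $m\le Qr\le D$. Second, $D/(2r)=2Q^{22}$ and $r\le T$, so
$$1-g_{\phi_i}(d)\le\tau\qquad(d\ge D).\tag{8}$$

Call two items *$j$-far* if their cyclic distance in $\sigma_j$ is at least $10D$. Their cyclic distance in $\pi_j$ is then at least $8D$. Conversely, items at cyclic distance at least $12D$ in $\pi_j$ are $j$-far.

Items near one end of $\pi_j$ may appear near the other end of $\sigma_j$. To make this harmless, we work with sums around triangles:
$$C_j(a,b,c)=S_j(a,b)+S_j(b,c)+S_j(c,a),\qquad\widehat C(a,b,c)=\widehat A(a,b)+\widehat A(b,c)+\widehat A(c,a).$$
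For distinct items, $C_j=\pm1$ is their cyclic orientation in $\pi_j$. If they are pairwise $j$-far, it can be read from $\sigma_j$.

**The weights.** Call a triple *far* if it is pairwise $j$-far for every $j$. By (8), far triples satisfy
$$\Big|\widehat C-\sum_jw_jC_j\Big|\le6\tau.$$
The algorithm finds any $\widehat w$ satisfying these inequalities, by linear programming.

**Lemma 6.1.** $\|\widehat w-w\|_\infty\le12Q\tau$.

*Proof.* Put $v=\widehat w-w$. Since $n\ge\Lambda/\gamma$, there are items $b,c$ at cyclic distance at least $5\Lambda$ in every center. Let $f_j(a)=v_jC_j(a,b,c)$. Then $\operatorname{var}_j(f_j)\le4|v_j|$. Also, $f_j$ equals $v_j$ on one whole block of $\pi_j$ and $-v_j$ on another.

The triple $(a,b,c)$ is far for all but $50kD$ items $a$, and in that case $|\sum_jf_j(a)|\le12\tau$. So (N2) gives
$$2\|v\|_\infty\le Q\Big(12\tau+\frac{50k^2D}{\Lambda}\|v\|_\infty+4k\gamma\|v\|_\infty\Big)\le12Q\tau+\|v\|_\infty.\qquad∎$$

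**Isolating one component.** Fix $i$. Call a pair $a,b$ *usable* if it is $j$-far for all $j\ne i$. Every pair private to $\pi_i$ is usable. For a usable pair, choose an item $c$ that is $j$-far from both $a$ and $b$ for every $j$, and compute
$$\widehat g(a,b)=\frac1{\widehat w_i}\Big(\widehat C(a,b,c)-\sum_{j\ne i}\widehat w_jC_j(a,b,c)\Big).$$
By (8) and Lemma 6.1, this is within $O(Q^3\tau)$ of
$$Y=G_i(a,b)+S_i(b,c)+S_i(c,a).$$

Let $d=\pi_i(b)-\pi_i(a)$. If $|d|\le D$, then $c$ is not between $a$ and $b$ in $\pi_i$, so $Y=g_{\phi_i}(d)$. Otherwise $Y$ is within $\tau$ of $C_i(a,b,c)=\pm1$, and $g_{\phi_i}(|d|)$ is within $\tau$ of $1$. Since $T\ge Q^{80}$, in both cases
$$\big|\,|\widehat g(a,b)|-g_{\phi_i}(|d|)\,\big|\le T\tau.\tag{9}$$
Moreover, $g_{\phi_i}(1)\ge1/(2T)$. So $\widehat g(a,b)$ has the sign of $d$ whenever $|d|\le m$.

**The dispersion.** Let $g_*$ be the least value of $|\widehat g|$ over usable pairs. Some usable pair is consecutive in $\pi_i$, and $g_{\phi_i}$ is increasing. Hence $|g_*-g_{\phi_i}(1)|\le T\tau$. The algorithm outputs
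$$\widehat\phi_i=\frac{1-g_*}{1+g_*},$$
which is within $2T\tau$ of $\phi_i$. Both $\phi_i$ and $\ln(1/\phi_i)$ are at least $1/T$. So $|\ln\widehat\phi_i-\ln\phi_i|\le4T^2\tau$, and Lemma 2.1(3) gives $|g_{\widehat\phi_i}(d)-g_{\phi_i}(d)|\le32T^{-8}$ for all $d$.

**The center.** By Lemma 2.1(2), the values $g_{\phi_i}(1),\dots,g_{\phi_i}(m+1)$ are at least $T^{-6}/3$ apart. Round $|\widehat g(a,b)|$ to the nearest of $g_{\widehat\phi_i}(1),\dots,g_{\widehat\phi_i}(m+1)$. By (9), this returns $\min(|d|,m+1)$.

We therefore know $\pi_i(b)-\pi_i(a)$ for every usable pair at most $m$ places apart. These pairs form a connected graph on $U$, so they determine $\pi_i$. The errors in $\widehat w_i$ and $\widehat\phi_i$ are below $1/T\le\epsilon$. This proves Theorem 3.2. ∎

## 7 Perturbed Rankings Are Non-Degenerate

We now prove Theorem 3.3. Each concentration bound in Sections 7.1 and 7.2 is applied with failure probability $n^{-20}$, and there are $O(n^6)$ applications.

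### 7.1 Small Overlap

Let $q_s(x)=q((x-s)/L)/L$ be the score density of an item with starting position $s$. Define
$$\Phi(x)=\sum_{s=1}^n\int_{-\infty}^xq_s,\qquad t_i(a)=\Phi(x_i(a))\in(0,n).$$
The center $\pi_i$ also sorts the items by $t_i$. We have $q_s\le e\,q_{s'}$ whenever $|s-s'|\le L$, and there are at least $L$ such $s'\in[n]$. So every interval $I\subseteq[0,n]$ satisfies
$$\sum_a\Pr[t_i(a)\in I]=|I|,\qquad\Pr[t_i(a)\in I]\le e|I|/L.\tag{10}$$
By Bernstein's inequality, we may assume that for all $i$ and all intervals $I$ with integer endpoints,
$$\#\{a:t_i(a)\in I\}=|I|\pm O\big(\sqrt{|I|\ln n}+\ln n\big).\tag{11}$$

For a block $B$ of $\pi_i$, let $I_B$ be the smallest such interval containing $t_i(B)$. By (11), $\Lambda/2\le|I_B|\le3\Lambda$, and $I_B$ contains the values of only $O(\ln n)$ other items.

Fix $i\ne j$ and integer intervals $I,I'$ of length at most $3\Lambda$. By (10), the expected number of items with $t_i(a)\in I$ and $t_j(a)\in I'$ is at most $9e\Lambda^2/L\le25\gamma\Lambda/Q$. By a Chernoff bound, this number exceeds $\gamma\Lambda$ with probability at most $2^{-\gamma\Lambda}\le n^{-20}$. This gives (N1).

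### 7.2 Independence

We need to reweight the items so that the change is visible in one center and averages out in the others. The next lemma moves weight between items without changing the expected weight at any score.

**Lemma 7.1 (Routing).** *For each $s_0\in[n]$ there are functions $R_1,\dots,R_n$ on $\mathbb R$ with*
$$\sum_sR_s(x)=0\ \text{ for all }x,\qquad\int R_s=\frac1n-\mathbf 1[s=s_0],$$
$$\sum_s\int|R_s|=O(K),\qquad|R_s|\le\big(\mathbf 1[s=s_0]+O(K/L)\big)\,q_s.$$

*Proof.* We construct probability vectors $\nu_0=e_{s_0},\nu_1,\dots,\nu_M$ on $[n]$ and densities $p_0=q_{s_0},p_1,\dots,p_{M-1}$, with $M=O(K)$. They will satisfy
$$\nu_{t+1}(s)\,p_t\le O(1/L)\,q_s\quad(t\ge0),\qquad\nu_t(s)\,p_t\le O(1/L)\,q_s\quad(t\ge1).$$
Then $R_s=\sum_{t<M}(\nu_{t+1}(s)-\nu_t(s))\,p_t$ has all four properties, with $\nu_M(s)$ in place of $1/n$.

*Cauchy noise.* Put $L_t=2^tL$, and let $M\ge1$ be the least index with $L_M\ge n$. For $t\ge1$, let $\nu_t$ be uniform on $\{s\in[n]:|s-s_0|\le L_t\}$. In particular, $\nu_M$ is uniform on $[n]$. Let $p_t$ be the Cauchy density with center $s_0$ and scale $L_t$. For $|s-s_0|\le2L_t$,
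$$\frac{p_t(x)}{q_s(x)}=\frac{L_t}L\cdot\frac{L^2+(x-s)^2}{L_t^2+(x-s_0)^2}\le\frac{9L_t}L.$$
For $t<M$, the entries of $\nu_{t+1}$ are at most $1/L_t$, and so are those of $\nu_t$ if $t\ge1$. This gives the required bounds.

*General noise.* Cut $[n]$ into windows of between $L$ and $2L$ positions, and fix a destination window $W$. Let $\nu_1,\dots,\nu_M$ be uniform on the successive windows from the one containing $s_0$ to $W$. Then $M\le n/L$. Let $p_t=q_{s'}$ for some $s'$ in the support of $\nu_t$. We have $p_t\le e^4q_s$ for every $s$ in the support of $\nu_t$ or $\nu_{t+1}$, which gives the required bounds. Finally, average the resulting functions over $W$ with weights $|W|/n$. ∎

Fix $i$ and an integer interval $I$ with $\Lambda/2\le|I|\le3\Lambda$. Identify each item with its starting position $s$ in $\pi_i^0$. By (10),
$$\rho(s)=\Pr[t_i(s)\in I]/|I|$$
is a probability vector with entries at most $e/L$. Average the functions of Lemma 7.1 over $s_0\sim\rho$, and again call the result $R_s$. Define
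$$y(s)=\frac{R_s(x_i(s))}{q_s(x_i(s))},\qquad v_I(s)=\frac{\mathbf 1[t_i(s)\in I]}{|I|}+y(s)-\frac1n.$$

The coordinates are independent, with $|y(s)|=O(K/L)\le1/\Lambda$ and $\sum_s\mathbb E|y(s)|=O(K)$. So for both $y$ and $v_I$, the coordinates are $O(1/\Lambda)$ and their second moments sum to $O(K/\Lambda)$. Put $\kappa=\sqrt{K\ln n/\Lambda}$. Bernstein's inequality gives three estimates.

* We have $\|v_I\|_1=O(K)$.
* Every coordinate of $v_I$ has mean $\rho(s)+(1/n-\rho(s))-1/n=0$. For $j\ne i$, the center $\pi_j$ is independent of $v_I$. Conditioning on $\pi_j$ gives $\|v_I\|_{(j)}=O(\kappa)$.
* For each integer $t$, the sum $\sum_sy(s)\mathbf 1[t_i(s)\le t]$ has mean $\int_{\Phi(x)\le t}\sum_sR_s(x)\,dx=0$, and so is $O(\kappa)$. By (11), it changes by $O(\ln n/\Lambda)$ between consecutive integers. Hence $\|y\|_{(i)}=O(\kappa)$.

These estimates hold for all $i$ and $I$ simultaneously. If $I=I_B$, then (11) also shows that the first term of $v_I$ is within $O(\kappa)$ of $\mu_B$ in $\ell_1$.

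Given blocks $B,B'$ of $\pi_i$, the entries of $v_{I_B}-v_{I_{B'}}$ sum to $O(\kappa)$, by the second estimate. Subtract the mean to obtain a zero-sum vector $u$. It satisfies
$$\|u\|_1=O(K),\quad\|u\|_\infty=O(1/\Lambda),\quad\|u-(\mu_B-\mu_{B'})\|_{(i)}=O(\kappa),\quad\|u\|_{(j)}=O(\kappa)\ \ (j\ne i).$$
Pair $u$ with $\sum_jf_j$ and use (1) and (2). This gives
$$\langle\mu_B-\mu_{B'},f_i\rangle\le O(K)\operatorname{top}\Big(\sum_jf_j\Big)+O(\kappa)\sum_j\operatorname{var}_j(f_j).$$
Since $K\le Q/C$ and $\kappa\le Q\gamma/C$, condition (N2) follows when $C$ is large.

### 7.3 Connectivity

Fix $i$ and condition on $\pi_i$. Call two items *close* if, for some $j\ne i$, their $t_j$ values are within $2\Lambda$ modulo $n$. When (11) holds, a pair that is not close is private to $\pi_i$.

Let $a,b$ be consecutive in $\pi_i$, and take the $m-1$ items immediately on one side of this pair. Condition also on all scores of $a$ and $b$. By (10), each of the $m-1$ items is close to $a$ or $b$ with probability at most $8ek\Lambda/L\le1/Q$, independently of the others. So, except with probability $Q^{-(m-1)}\le n^{-6}$, one of them is close to neither. It then joins $a$ to $b$ by two private pairs, each at most $m$ places apart.

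In the same way, one of any $m-1$ fixed disjoint consecutive pairs is not close, except with probability $n^{-6}$. A union bound over $i$ and the consecutive pairs gives $m$-connectivity. The total failure probability in this section is below $n^{-3}$, which proves Theorem 3.3. ∎

## 8 Wrapping up the Proof

*Proof of Corollary 3.4.* We may assume $C\ge8$. Take $\Lambda=rQ^{80}$. By Theorem 3.3, the centers are $(Q,\Lambda)$-non-degenerate and $m$-connected with probability at least $1-n^{-3}$. This event does not depend on the weights or dispersions. We have
$$\frac4{1-\phi_i}\le4r\le\gamma\Lambda,\qquad\phi_{\min}^{-m}\le Q^m\le Q^2n^6\le n^7.$$
So Theorem 3.2 applies with $T=n^8/\epsilon\le e^Q$. ∎

## 9 Conclusions and Future Directions

Pairwise marginals determine the centers of every non-degenerate mixture of rankings up to small displacements, and the centers can be found efficiently. Every family of centers becomes non-degenerate after items move by $\mathrm{poly}(k,\log n)$ places on average, provided $n$ is at least that large.

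Our exponents are large, so the guarantees are asymptotic. We do not know whether (N1) can be dropped when (N2) holds. The polylogarithmic scale also relies on the occasional long moves of Cauchy noise. For light-tailed noise our proof needs $L\ge n^{1-c}$ for a small constant $c>0$, and it would be interesting to reach polylogarithmic scale there as well.
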